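\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{On a short convergence proof for the nonlinear sampling Kaczmarz-Motzkin method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Zhang, Bao, Li and Wang on the convergence of the nonlinear sampling Kaczmarz-Motzkin (NSKM) method under the local tangential cone condition. The selected residual is compared with that of the first index drawn, so that no sorting, counting of samples or auxiliary lemma is needed. Used at the current iterate, this comparison gives their convergence factor. Used at the solution, it gives convergence with a fixed linear rate, even if the Jacobian matrix is not continuous. The same proof covers the two projected variants of the method.
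\end{abstract}

\section{Introduction}
Consider the system
\begin{equation}\label{system}
f(x)=0,
\end{equation}
where $f=(f_1,\dots,f_m)^T:\mathscr{D}(f)\subseteq\mathbb{R}^n\to\mathbb{R}^m$ is differentiable. When $m$ is large, methods that evaluate only a few equations per step are attractive.

Wang et al.\ \cite{wang} extended the randomized Kaczmarz method of Strohmer and Vershynin \cite{sv} to \eqref{system}. For linear inequalities, De Loera, Haddock and Needell \cite{dhn} proposed to sample $\beta$ constraints and use the most violated one. Zhang, Bao, Li and Wang \cite{zblw} combined the two ideas in the NSKM method. Their main theorem \cite[Theorem 1]{zblw} asserts convergence in expectation, with an explicit factor, under the local tangential cone condition. Its proof uses four lemmas and a corollary. Following \cite{dhn}, it sorts the residuals, computes the probability of selecting each one, and then applies Chebyshev's sum inequality, a binomial identity and a count of the zero residuals.

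The simplest earlier argument that we know for this method is due to Zhang, Li and Tang \cite[Theorem 1]{zlt}, who assume the cone condition on all of $\mathbb{R}^n$. Like Haddock and Ma \cite{hm} in the linear case, they introduce a ratio $\xi_k$ of two sums over all $\binom{m}{\beta}$ samples and evaluate one sum by double counting. The factor of \cite{zblw} then follows from $\xi_k\le\beta$, a descent lemma from \cite{wang} and a vector form of the cone condition. Both \cite{zblw} and \cite{zlt} infer convergence from the fact that each factor is less than one. Since the factors depend on the iterates, this step needs a uniform bound. Gower, Lorenz and Winkler \cite{glw} obtained a linear rate for fixed sampling probabilities when $f'$ is continuous and has full column rank on a ball. Gao and Chen \cite{gc} obtained a rate for the maximum residual rule in terms of the Jacobian matrix at the solution, assuming convex components whose gradients vary little.

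In this paper we prove \cite[Theorem 1]{zblw} directly from the definitions. The first index drawn is uniformly distributed, and its residual is no larger in modulus than the selected one. This observation replaces all the combinatorics, and the convergence factor follows from two displayed formulas. One more formula bounds the gradients and proves convergence, without a continuity assumption on $f'$ or a compactness argument.

Section \ref{sec2} recalls the method and contains the whole proof. Section \ref{sec3} treats the projected variants, and Section \ref{sec4} concludes. The Appendix explains why the one-step estimate has to be stated with a conditional expectation.

We write $\|\cdot\|$ for the Euclidean norm, $\|A\|_F$ for the Frobenius norm, and $\sigma_{\min}(A)$ for the least singular value of a matrix of full column rank. The gradient $\nabla f_i(x)$ is the $i$th row of $f'(x)$, and $\mathscr{B}_\rho(x)$ is the closed ball with center $x$ and radius $\rho$. The symbol $E_{k-1}$ stands for expectation given the first $k-1$ iterations.

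\section{The nonlinear sampling Kaczmarz-Motzkin method}\label{sec2}
\subsection{The NSKM method}
Algorithm \ref{alg} restates the method of \cite{zblw} without its stopping rule. Ties may be broken in any way.

\begin{algorithm}[ht]
\caption{The NSKM method \cite{zblw}}\label{alg}
\begin{algorithmic}[1]
\Require $f$, $x_0$ and a sample size $\beta\in\{1,\dots,m\}$
\For{$k=1,2,\dots$}
\State Draw a uniform $\beta$-element subset $\tau_k$ of $\{1,\dots,m\}$, independently of the past
\State Select $i_k\in\tau_k$ with the largest $|f_{i_k}(x_{k-1})|$
\State Set $x_k=x_{k-1}-\dfrac{f_{i_k}(x_{k-1})}{\|\nabla f_{i_k}(x_{k-1})\|^2}\nabla f_{i_k}(x_{k-1})^T$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis of the NSKM method}
\begin{definition}[\cite{hns,hls}]
The function $f$ satisfies the \emph{local tangential cone condition} in $\mathscr{B}_\rho(x_0)\subset\mathscr{D}(f)$, with constant $0\le\eta<\frac12$, if for all $i$ and all $x,y\in\mathscr{B}_\rho(x_0)$,
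\[
|f_i(x)-f_i(y)-\nabla f_i(x)(x-y)|\le\eta\,|f_i(x)-f_i(y)|.
\]
Equivalently, for each such $i,x,y$,
\begin{equation}\label{cone}
\nabla f_i(x)(x-y)=\theta\,\bigl(f_i(x)-f_i(y)\bigr)\quad\text{for some }\theta\in[1-\eta,1+\eta].
\end{equation}
\end{definition}

If each $f_i$ has its own constant $\eta_i$, we take $\eta=\max_i\eta_i$. The hypotheses are those of \cite{zblw}.

\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[(i)] The local tangential cone condition holds in $\mathscr{B}_\rho(x_0)$, where $\rho>0$.
\item[(ii)] At every $x\in\mathscr{D}(f)$, the matrix $f'(x)$ has full column rank and is row bounded below, that is, it has no zero row.
\end{itemize}
\end{assumption}

\begin{thm}\label{main}
Let Assumption \ref{ass} hold, let $x^*\in\mathscr{B}_{\rho/2}(x_0)$ solve \eqref{system}, and put
\[
c(x)=\frac{(1-2\eta)\,\sigma_{\min}^2(f'(x))}{m(1+\eta)^2\,\|f'(x)\|_F^2}\in(0,1].
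\]
Then the NSKM iterates stay in $\mathscr{B}_\rho(x_0)$ and satisfy
\begin{equation}\label{onestep}
E_{k-1}\|x_k-x^*\|^2\le\bigl(1-c(x_{k-1})\bigr)\|x_{k-1}-x^*\|^2,\qquad k=1,2,\dots
\end{equation}
They converge to $x^*$ in expectation. More precisely,
\begin{equation}\label{rate}
E\|x_k-x^*\|^2\le\Bigl(1-\frac{c(x^*)}{36}\Bigr)^k\|x_0-x^*\|^2.
\end{equation}
\end{thm}

\begin{proof}
The ball $B=\mathscr{B}_{\rho/2}(x^*)$ contains $x_0$ and lies in $\mathscr{B}_\rho(x_0)$. Suppose that $x=x_{k-1}\in B$, and write $e=x-x^*$, $r=f_{i_k}(x)$ and $g=\nabla f_{i_k}(x)$. By \eqref{cone} we have $ge=\theta r$ with $\theta\ge1-\eta$, so
\begin{equation}\label{descent}
\|x_k-x^*\|^2=\|e\|^2-\frac{2r\,ge-r^2}{\|g\|^2}\le\|e\|^2-(1-2\eta)\frac{r^2}{\|g\|^2}.
\end{equation}
By induction, all iterates lie in $B$.

Draw the elements of $\tau_k$ one at a time, and let $j$ be the first. Then $j$ is uniform on $\{1,\dots,m\}$ and $|r|\ge|f_j(x)|$. Let $z$ be either $x$ or $x^*$. Applying \eqref{cone} to these two points, with the gradient taken at $z$, gives $(1+\eta)|f_j(x)|\ge|\nabla f_j(z)e|$. Hence
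\begin{equation}\label{first}
(1+\eta)^2E_{k-1}[r^2]\ge E_{k-1}\bigl[(\nabla f_j(z)e)^2\bigr]=\frac{\|f'(z)e\|^2}{m}\ge\frac{\sigma_{\min}^2(f'(z))}{m}\|e\|^2.
\end{equation}
Insert $\|g\|\le\|f'(x)\|_F$ in \eqref{descent}, apply $E_{k-1}$ and use \eqref{first} with $z=x$. This proves \eqref{onestep}.

For convergence we take $z=x^*$ instead. By \eqref{cone} with the gradient at $x^*$ and $\theta\ge\frac12$, we have $|f_{i_k}|\le\rho\|f'(x^*)\|_F$ on $B$. For one choice of sign, the point $y=x^*\pm\frac{\rho}{2}g^T/\|g\|\in B$ has $|g(x-y)|=|ge|+\frac{\rho}{2}\|g\|$. So \eqref{cone} with $\theta\le\frac32$ yields
\begin{equation}\label{grad}
\frac{\rho}{2}\|g\|\le|g(x-y)|\le\frac32\,|f_{i_k}(x)-f_{i_k}(y)|\le3\rho\|f'(x^*)\|_F.
\end{equation}
Thus $\|g\|\le6\|f'(x^*)\|_F$, and \eqref{descent} and \eqref{first} give $E_{k-1}\|x_k-x^*\|^2\le(1-c(x^*)/36)\|e\|^2$. Taking expectations and iterating proves \eqref{rate}.
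\end{proof}

\begin{remark}[The statement]\label{rem1}
\leavevmode
\begin{itemize}
\item[(1)] Estimate \eqref{onestep} is exactly the one derived in the proof of \cite[Theorem 1]{zblw}. The statement there prints it as
\begin{equation}\label{printed}
E\|x_k-x^*\|^2\le\bigl(1-c(x_{k-1})\bigr)E\|x_{k-1}-x^*\|^2,
\end{equation}
with a random factor outside the expectation. If the factor is kept inside the expectation, or is replaced by its largest possible value, the inequality follows at once from \eqref{onestep}. As a claim about every outcome of $x_{k-1}$, \eqref{printed} is false; see the Appendix.
\item[(2)] Estimate \eqref{rate} is stronger than the convergence asserted in \cite{zblw}, and its proof uses the rank condition only at $x^*$. Since $\|x_k-x^*\|$ is nonincreasing, it also implies that $x_k\to x^*$ almost surely.
\end{itemize}
\end{remark}

\begin{remark}[Origin of the steps]
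\leavevmode
\begin{itemize}
\item[(1)] Inequality \eqref{descent} is the descent estimate of \cite{wang,zblw}, which goes back to the analysis of the Landweber iteration in \cite{hns}. The averaging over rows in \eqref{first} is standard \cite{sv}.
\item[(2)] That a greedy choice does at least as well as a uniform one is a familiar principle. It is used for $\beta=m$ in \cite{nutini}, and it underlies the bound $\xi_k\le\beta$ of \cite{hm,zlt}. Comparison with the first draw is an elementary way to apply it without counting. The longer computation in \cite{hm,zlt} also records a possible gain $\beta/\xi_k\ge1$, which is not part of \cite[Theorem 1]{zblw} and which we do not pursue.
\item[(3)] Gradients at the iterates are compared with gradients at $x^*$ in \cite{gc}, by means of a hypothesis introduced there. In \eqref{grad} the comparison comes from the cone condition itself.
\end{itemize}
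\end{remark}

\section{The variants of the NSKM method}\label{sec3}
We now seek a solution of \eqref{system} in $C=\bigcap_{i=1}^{k_c}C_i$, where the sets $C_i$ are closed and convex. This section is not needed for Theorem \ref{main}. It shows that \cite[Theorems 3 and 6]{zblw}, read as in Remark \ref{rem1}, follow from the same proof.

\subsection{The PSKM and APSKM methods}
Both methods of \cite{zblw} first compute the NSKM update of $x_{k-1}$, which we now call $\hat x_k$. Let $P_1$ and $P_2$ be the metric projections onto two of the sets $C_i$, chosen at random in each iteration. The projected method (PSKM) sets $x_k=P_1\hat x_k$. The accelerated method (APSKM) has a tolerance $\delta>0$ and computes $p=P_1\hat x_k$ and $q=P_2p$. If $\|p-q\|_\infty<\delta$, it sets $x_k=q$. Otherwise it takes the extrapolation step of Qin and Etesami \cite{qe}:
\begin{equation}\label{extra}
s=P_1q,\qquad\lambda=\frac{\|p-q\|^2}{\langle p-s,p-q\rangle},\qquad x_k=p-\lambda(p-s).
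\end{equation}

\subsection{Convergence analysis of the two variants}
The projection $P$ onto a nonempty closed convex set $X$ has the following standard properties \cite{bb}: for $u\in\mathbb{R}^n$ and $y\in X$,
\begin{equation}\label{proj}
\langle u-Pu,y-Pu\rangle\le0,\qquad\|Pu-y\|^2\le\|u-y\|^2-\|u-Pu\|^2.
\end{equation}
The next lemma is known (see \cite{qe} and \cite[Lemma 8]{zblw}). We include a brief proof.

\begin{lem}\label{lem}
For every $x^*\in C$, both methods satisfy $\|x_k-x^*\|\le\|\hat x_k-x^*\|$.
\end{lem}

\begin{proof}
By \eqref{proj}, none of the projections increases the distance to $x^*$. It remains to treat \eqref{extra}, where $p\ne q$. Put $d=p-s$. The second inequality in \eqref{proj} gives
\[
2\langle d,p-x^*\rangle=\|d\|^2+\|p-x^*\|^2-\|s-x^*\|^2\ge\|p-x^*\|^2-\|q-x^*\|^2\ge\|p-q\|^2,
\]
and in particular $d\ne0$. The first inequality in \eqref{proj} gives $\langle q-s,d\rangle\le0$, that is, $\langle d,p-q\rangle\ge\|d\|^2$. Hence $\lambda$ is well defined and positive, and $\lambda\|d\|^2\le\|p-q\|^2$. Therefore
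\[
\|x_k-x^*\|^2=\|p-x^*\|^2-\lambda\bigl(2\langle d,p-x^*\rangle-\lambda\|d\|^2\bigr)\le\|p-x^*\|^2\le\|\hat x_k-x^*\|^2.\qedhere
\]
\end{proof}

\begin{thm}
Let Assumption \ref{ass} hold, and let $x^*\in C\cap\mathscr{B}_{\rho/2}(x_0)$ solve \eqref{system}. Then all conclusions of Theorem \ref{main} hold for the PSKM and APSKM methods.
\end{thm}

\begin{proof}
The right-hand side of \eqref{descent} bounds $\|\hat x_k-x^*\|^2$, so by Lemma \ref{lem} it bounds $\|x_k-x^*\|^2$. The proof of Theorem \ref{main} uses the update only through this bound.
\end{proof}

\section{Conclusions}\label{sec4}
The convergence theorem for the NSKM method follows from the usual descent estimate and a comparison with the first sampled index. The distribution of the selected index is never needed. Because the cone condition may be applied with the gradient at either of its two points, the same comparison gives both the factor of \cite{zblw} and a fixed linear rate. Both estimates carry over to the PSKM and APSKM methods.

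\appendix
\section*{Appendix}
\section{A counterexample to the literal reading of \eqref{printed}}
Write $x=(u,v,w)^T$. For $0\le\varepsilon\le1$ and $|u|<5$, let
\[
f(x)=\Bigl(w,\ v,\ v+\varepsilon u,\ \frac{v}{u+30}\Bigr)^T,\qquad x_0=(1,1,0)^T,\quad x^*=0,\quad\rho=3,\quad\beta=1.
\]
The first three components are linear, and
\[
\nabla f_4(x)(x-\tilde x)=\frac{\tilde u+30}{u+30}\bigl(f_4(x)-f_4(\tilde x)\bigr).
\]
On $\mathscr{B}_3(x_0)$ the fraction differs from $1$ by at most $6/28$, so \eqref{cone} holds with $\eta=\frac14$. Every row of $f'$ has norm at least $1/35$, and for $\varepsilon>0$ the first three rows are linearly independent. Thus the hypotheses of Theorem \ref{main} hold for $\varepsilon>0$. Rows $1$, $2$ and $4$ of $f'(x_0)$ are linearly independent and do not involve $\varepsilon$. Hence there is $c_0\in(0,1)$ such that $c(x_0)\ge c_0$ for all $\varepsilon\in(0,1]$.

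Suppose that \eqref{printed} held for every outcome. With positive probability $i_1=\dots=i_{k-1}=1$, and then $x_{k-1}=x_0$. We would obtain $E\|x_k\|^2\le(1-c_0)E\|x_{k-1}\|^2$ for every $k$, and so
\[
E\|x_k\|^2\le2(1-c_0)^k\qquad(0<\varepsilon\le1).
\]
Since \eqref{descent} does not use the rank condition, the iterates are also well defined for $\varepsilon=0$. For fixed $k$, the left-hand side is an average of $4^k$ continuous functions of $\varepsilon\in[0,1]$, so the bound would persist at $\varepsilon=0$. But for $\varepsilon=0$ the choice $i_1=2$ gives $x_1=(1,0,0)^T$, a zero of $f$ at which the iteration stays. Thus $E\|x_k\|^2\ge\frac14$ for all $k$, a contradiction.

\end{document}
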